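\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amsthm,amssymb,enumerate}

\theoremstyle{definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem*{rk}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bD}{\mathbb{D}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ai}{Ai}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Group Delay and Optimal System Identification\\ from Arbitrary and Random Points in the Disc\medskip\hrule height 1.2pt}
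\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transfer function in the Hardy space $\cH_2$, known to lie within $\eps$ of the polynomials of degree less than $n$, is to be recovered from its exact values at $m\ge n$ points of modulus at most $r<1$. The optimal worst-case error is $\mu_n\eps$, and Ettehad and Foucart showed that $\mu_n=(1-r^{2m})^{-1/2}$ for equispaced points on the circle of radius $r$. We determine how far this stability extends to other points. For every configuration, $\mu_n$ passes from nearly one to large values when $n$ crosses an explicit window around the minimal group delay of the associated Blaschke product, and a variational formula gives $\mu_n$ up to a factor polynomial in $m/(1-r)$. For independent uniform points on a fixed inner circle, $\mu_n\to1$ in probability if and only if $(m-n)/\sqrt m\to\infty$. We find the limit laws of the threshold and of $m^{-1/2}\ln\mu_n$, and we show that the transition has width of order $m^{1/6}$ and is described by the largest eigenvalue of the Airy kernel. When $1-r\sim\kappa\ln(m)/m$, we compute the critical ratio $n/m$ in terms of Bessel functions.
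\end{abstract}

\noindent{\it Key words and phrases:} optimal recovery, system identification, Blaschke products, Toeplitz operators, random sampling, Airy kernel.

\noindent{\it AMS classification:} 93B30, 30H10, 47B35, 60F05.

\section{Background and Motivation}

Worst-case system identification asks how accurately a transfer function can be reconstructed from finitely many observations and a prior assumption. In the classical formulation of \cite{HJN}, the assumption is boundedness on a disc of radius larger than one. Ettehad and Foucart \cite{EF} assumed instead that the transfer function is within $\eps$ of the space $\cP_n$ of polynomials of degree less than $n$. By a theorem of \cite{BCDDPW}, the optimal $\cH_2$-error from $m$ point values is then $\mu_n\eps$, where the indicator $\mu_n\ge1$ depends only on $n$ and on the points. Proposition~2 of \cite{EF} evaluates it for equispaced points on a circle of radius $r<1$:
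\begin{equation}\label{Equi}
\mu_n=(1-r^{2m})^{-1/2},\qquad 1\le n\le m.
\end{equation}
Thus $m$ such observations support a model of full dimension $m$ at almost no cost. For random points on the same circle, the experiments of \cite{EF} show a fast increase of $\mu_n$ with $n$, which is not analyzed there.

We are not aware of a later determination of the size of $\mu_n$ for general or random points. Greedy selection of observations in an abstract Hilbert space is studied in \cite{BCMN}. The usual guarantees for independent random samples ask for $m\gtrsim n\ln n$, see \cite{CDL} and the survey \cite{SU}. The closest probabilistic result seems to be that of Tucci and Whiting \cite{TuW}. Using a Brownian bridge, they bound the least singular value of an $m\times m$ Vandermonde matrix with random nodes on the torus from above by a quantity exponentially small in $\sqrt m$.

The purpose of this article is to find out how much of \eqref{Equi} survives when the points are not equispaced. The answer depends on one function, the group delay $\tau$ of the all-pass filter vanishing at the points. This function is known to act as a frequency-dependent model order in variance formulas \cite{NHG}. Here its {\em minimum} turns out to be the largest model dimension that the data support, up to an explicit window, and the profile of $n-\tau$ determines the loss beyond that dimension. Since $\mu_n\eps$ is the optimal error, our lower bounds apply to every algorithm. For uniform random points on a fixed inner circle, the increase observed in \cite{EF} is confined to the last $O(\sqrt m)$ values of $n$, so no logarithmic oversampling is needed.

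Several of our tools are classical. Angles between subspaces of $\cH_2$ have long been studied through factorizations of unimodular Toeplitz symbols, as in the Devinatz--Widom theorem \cite{Nik}. Splitting the argument of the symbol into an increasing function and a conjugate function is central to \cite{MP}, and the discretization of potentials is standard \cite{ST}. Airy asymptotics for the coefficients of powers of one Blaschke factor appear in \cite{BFZ}. The passage from such coefficients to the Airy kernel follows the saddle-point method used for random partitions, see e.g. \cite{BOO,BBW}. Finally, the minimum of $\tau$ near the torus is found by an argument of Erd\H{o}s--R\'enyi type \cite{ER,DM}.

The article is organized as follows. Section~\ref{SecPF} introduces the group delay and summarizes the results. Section~\ref{SecAny} treats arbitrary points and Section~\ref{SecRand} treats random points. Section~\ref{SecConc} lists some questions left open, and an appendix proves two auxiliary lemmas.

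\section{Problem Formulation}\label{SecPF}

Let $\bD$ be the open unit disc and $\bT$ its boundary. We write $\|\cdot\|$ for the norm of $L_2(\bT,d\theta/2\pi)$ and for operator norms. The orthogonal projectors onto $\cH_2=\cH_2(\bD)$ and onto its complement are $\Pi_+$ and $\Pi_-$, and $T_uf:=\Pi_+(uf)$ is the Toeplitz operator on $\cH_2$ with symbol $u$. Functions on $\bT$ are also viewed as periodic functions of the angle, and $\osc h:=\max_\bT h-\min_\bT h$.

Throughout, $\zeta_1,\ldots,\zeta_m$ are distinct points with
\[
|\zeta_k|\le r,\qquad 0<r<1,\qquad \delta:=1-r,
\]
and the observations are $\cL_\zeta(F):=(F(\zeta_1),\ldots,F(\zeta_m))$. For $0\le n\le m$, with $\cP_0=\{0\}$, it is known from \cite{BCDDPW} and \cite[Theorem 1]{EF} that
\begin{equation}\label{Mu}
\inf_{A:\bC^m\to\cH_2}\ \sup_{\dist(F,\cP_n)\le\eps}\|F-A(\cL_\zeta(F))\|=\mu_n\,\eps,
\qquad
\mu_n:=\sup_{F\in\ker(\cL_\zeta)\setminus\{0\}}\frac{\|F\|}{\dist(F,\cP_n)}.
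\end{equation}
The indicator $\mu_n$ is nondecreasing in $n$ and is unchanged by a common rotation of the points. Given a tolerance $K>1$, the largest stable dimension is
\[
n_K:=\max\{n\in\{0,\ldots,m\}:\mu_n\le K\}.
\]
We attach to the points the functions
\[
Q(z):=\prod_{k=1}^m(1-\ol{\zeta_k}z),\qquad
B(z):=\prod_{k=1}^m\frac{z-\zeta_k}{1-\ol{\zeta_k}z}=\sum_{j\ge0}b_jz^j,\qquad
u(z):=z^{-n}B(z).
\]
With $b_j:=0$ for $j<0$, we also define the Hankel matrices $\Gamma_n:=(b_{n-1-j-l})_{j,l\ge0}$ for $n\in\bZ$. Our starting point is a standard reformulation.

\begin{lem}\label{LemToep}
For $0\le n\le m$,
\[
\frac1{\mu_n}=\inf_{f\in\cH_2,\ \|f\|=1}\|T_uf\|
\qquad\mbox{and}\qquad
1-\frac1{\mu_n^2}=\|\Gamma_n\|^2.
\]
\end{lem}

\begin{proof}
We have $\ker(\cL_\zeta)=B\cH_2$ and $\|Bf\|=\|f\|$. The Taylor coefficients of $Bf$ of index at least $n$ have $\ell_2$-norm $\dist(Bf,\cP_n)=\|T_uf\|$. The other ones, in reverse order, result from applying $\Gamma_n$ to the coefficients of $f$. Hence $\|f\|^2=\|T_uf\|^2+\|\Gamma_nf\|^2$.
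\end{proof}

\begin{rk}
If all the points have modulus $r$ and $n\ge1$, then $\|\Gamma_n\|\ge|b_0|=r^m$. Therefore no placement on that circle improves on \eqref{Equi}.
\end{rk}

In the strip $|\Im\theta|<\ln(1/r)$, we can write $B(e^{i\theta})=e^{i\psi(\theta)}$ with $\psi$ analytic. The {\em group delay} is
\begin{equation}\label{Tau}
\tau(\theta):=\psi'(\theta)=\sum_{k=1}^m\frac{1-|\zeta_k|^2}{(1-\ol{\zeta_k}e^{i\theta})(1-\zeta_ke^{-i\theta})}.
\end{equation}
On the real line it is a sum of Poisson kernels, so it is positive with mean $m$. We set
\[
\gamma:=\min_{\theta\in\bR}\tau(\theta)\in(0,m],
\]
and we let $\theta_0$ be the first minimizer in $[0,2\pi)$.

Two estimates will be used repeatedly. Since $|1-\ol{\zeta_k}e^{i\theta}|$ is at least $\delta$ and is $1$-Lipschitz in $\theta$,
\begin{equation}\label{Harnack}
\tau(\theta+\phi)\le(1+|\phi|/\delta)^2\,\tau(\theta),\qquad\theta,\phi\in\bR.
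\end{equation}
Next, for $\theta\in\bR$ and $0<y<\ln(1/r)$, we have $-\ln|B(e^{i\theta-y})|=\int_0^y\Re\tau(\theta+iv)\,dv$. As $\tau'(\theta)$ is real, Taylor's formula gives
\begin{equation}\label{Taylor}
\Big|\ln|B(e^{i\theta-y})|+y\,\tau(\theta)\Big|\le\frac{y^3}6\max_{0\le v\le y}|\tau''(\theta+iv)|.
\end{equation}

Our deterministic results describe
\begin{enumerate}[(i)]
\item the location of the threshold: $n_K$ equals $\gamma$ up to an explicit error (Theorem~\ref{ThmThr});
\item the growth beyond it: $\ln\mu_n$ is a convex functional of $n-\tau$, up to a logarithmic error (Theorem~\ref{ThmVar});
\item the shape of the transition, when the rescaled group delay converges to a function with a unique nondegenerate minimum (Theorem~\ref{ThmAiry}).
\end{enumerate}
They are applied to random points on a fixed circle in Theorem~\ref{ThmRand} and on circles approaching the torus in Theorem~\ref{ThmBessel}.

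\section{Optimal Identification from Arbitrary Points}\label{SecAny}

\subsection{Location of the threshold}

The constants in the first theorem do not depend on $m$, on $r$, or on the separation of the points.

\begin{thm}\label{ThmThr}
Let $\sigma:=10(1+\gamma\delta)^{1/3}/\delta$. There is an absolute constant $c>0$ such that, for $0\le n\le m$ and $s\ge0$,
\begin{align}
n\le\gamma-s\sigma&\quad\Longrightarrow\quad1-\mu_n^{-2}\le e^{2-2s},\label{Stable}\\
n\ge\gamma+s\sigma&\quad\Longrightarrow\quad\mu_n\ge c\,e^{s/2}.\label{Unstable}
\end{align}
Consequently $|n_K-\gamma|\le C_K\,\sigma$, where $C_K$ depends only on $K$.
\end{thm}

\begin{proof}
We rotate the points so that $\tau(0)=\gamma$, and we put $\varrho:=e^{-1/\sigma}\in(r,1)$. We first show that
\begin{equation}\label{Key}
\frac\gamma\sigma-1\le-\ln|B(\varrho e^{i\phi})|\le\frac\gamma\sigma+1+\sigma^2\phi^2,\qquad|\phi|\le\pi.
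\end{equation}
If $\theta\in\bR$ and $\eta\in\bC$ satisfies $|\eta|\le\delta/4$, then $|e^{\pm i\eta}-1|\le\delta/2$. Replacing $\theta$ by $\theta+\eta$ thus leaves each factor in the denominators of \eqref{Tau} with at least half of its modulus, so $|\tau(\theta+\eta)|\le4\tau(\theta)$. Cauchy's inequality yields
\begin{equation}\label{Cauchy}
|\tau''(\theta+\eta)|\le512\,\tau(\theta)/\delta^2,\qquad|\eta|\le\delta/8.
\end{equation}
It follows that $\tau(\phi)-\gamma\le256\gamma\phi^2/\delta^2$ for $|\phi|\le\delta/8$. The same bound holds for $|\phi|\ge\delta/8$ by \eqref{Harnack}. Since $\sigma\delta\ge10$ and $\sigma^3\delta^2\ge1000\gamma$, we deduce from \eqref{Taylor} and \eqref{Cauchy} that
\[
\Big|\ln|B(\varrho e^{i\phi})|+\frac{\tau(\phi)}\sigma\Big|\le\frac{86\,\tau(\phi)}{\sigma^3\delta^2}\le1+\frac{\tau(\phi)-\gamma}\sigma,
\qquad\mbox{while}\qquad
2\,\frac{\tau(\phi)-\gamma}\sigma\le\sigma^2\phi^2.
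\]
This proves \eqref{Key}.

For $g$ analytic near the annulus $\varrho\le|z|\le1/\varrho$, a comparison of Laurent coefficients shows that
\begin{equation}\label{Laurent}
\|\Pi_-g\|\le\|g(\varrho\,\cdot)\|,\qquad\|\Pi_+g\|\le\|g(\cdot/\varrho)\|.
\end{equation}
Suppose that $n\le\gamma-s\sigma$. By \eqref{Key}, $|u|\le e^{1-s}$ on the circle of radius $\varrho$. Thus $\|\Pi_-(uf)\|\le e^{1-s}\|f\|$ for polynomials $f$, and by density for all $f\in\cH_2$. Lemma~\ref{LemToep} now gives \eqref{Stable}.

Suppose next that $n\ge\gamma+s\sigma$. We use the test function
\[
f(z):=z^k\exp\big(5\sigma^2(z+z^{-1}-2)\big),\qquad k:=\lfloor s\sigma/2\rfloor.
\]
Since $|f(e^{i\phi})|\ge e^{-5\sigma^2\phi^2}$, the norm $\|f\|$ is at least an absolute multiple of $\sigma^{-1/2}$. The inequalities $1-\cos\phi\ge\phi^2/5$ and $10\sigma^2(\cosh(1/\sigma)-1)\le6$ give
\[
|f(e^{i\phi\pm1/\sigma})|\le\exp(\pm k/\sigma+6-2\sigma^2\phi^2),\qquad|\phi|\le\pi.
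\]
Moreover, by reflection and \eqref{Key},
\[
|u(e^{i\phi}/\varrho)|=\frac{\varrho^n}{|B(\varrho e^{i\phi})|}\le\exp(1-s+\sigma^2\phi^2).
\]
Hence \eqref{Laurent} bounds both $\|\Pi_-f\|$ and $\|\Pi_+(uf)\|$ by $Ce^{-s/2}\|f\|$, with $C$ absolute. Lemma~\ref{LemToep} applied to $\Pi_+f$ yields
\[
\|f\|\le\mu_n\|T_u\Pi_+f\|+\|\Pi_-f\|\le\mu_n\big(\|\Pi_+(uf)\|+2\|\Pi_-f\|\big)\le3C\mu_ne^{-s/2}\|f\|,
\]
which is \eqref{Unstable}. The last assertion follows by choosing $s$ so that $e^{2-2s}\le1-K^{-2}$ and $ce^{s/2}>K$.
\end{proof}

\begin{rk}
For fixed $r$, the theorem reads $n_K=\gamma+O(m^{1/3})$. Let $p_r(\phi):=(1-r^2)/|1-re^{i\phi}|^2$. If the points have modulus $r$ and the empirical measures of their angles converge weakly to $\nu$, then $n_K/m\to\min(p_r*\nu)$. This limit equals one only for the uniform measure. Thus, on a fixed inner circle, $n_K/m\to1$ if and only if the angles are asymptotically equidistributed.
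\end{rk}

\subsection{Optimal performance beyond the threshold}

For a smooth real function $h$ on $\bT$, let
\[
\cD h(\theta):=2\sum_{j\in\bZ}|j|\,\widehat h(j)e^{ij\theta},
\]
which is twice the outward normal derivative of its harmonic extension. For a smooth real function $g$ with nonpositive mean, we define
\begin{equation}\label{Phi}
\Phi(g):=\inf\{\osc h:\ h\in C^\infty(\bT,\bR),\ \cD h\ge g\}.
\end{equation}
The following properties are verified in the appendix. There and below, $\cD^{-1}$ is the inverse of $\cD$ on functions of mean zero.

\begin{lem}\label{LemPhi}
The functional $\Phi$ is finite, convex, and positively homogeneous. Furthermore,
\begin{enumerate}[(a)]
\item $|\Phi(g_1)-\Phi(g_2)|\le2\|g_1-g_2\|$ whenever $g_1$ and $g_2$ have the same mean;
\item $\Phi(g)=0$ if and only if $g\le0$ everywhere;
\item if $g$ has mean zero, then $\Phi(g)=\osc\cD^{-1}g$, and $t\mapsto\Phi(g-t)$ is continuous on $[0,\infty)$.
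\end{enumerate}
\end{lem}

This functional captures the indicator for every configuration and every dimension.

\begin{thm}\label{ThmVar}
For $0\le n\le m$,
\[
\big|\ln\mu_n-\Phi(n-\tau)\big|\le4\ln\Big(\frac m{1-r}\Big)+5.
\]
\end{thm}

\begin{proof}
Put $q:=m-n$, $N:=m/\delta$, $\varrho:=1-1/N$, and $U:=\ln|Q|$. We shall compare both quantities with $\osc\ln|Q/R|$ for polynomials $R$ of degree at most $q$. For $a\in\bD$, the Fourier series of the logarithm gives
\begin{equation}\label{DLog}
\cD\ln|1-\ol az|=1-\frac{1-|a|^2}{|1-\ol az|^2}\le1\quad\mbox{on }\bT,
\qquad\mbox{hence}\qquad\cD U=m-\tau.
\end{equation}
We also note that $u=z^q\ol Q/Q$ on $\bT$. Finally, $|Q'/Q|\le N$ on $\bD$, so
\begin{equation}\label{Dilate}
|U(z)-U(\varrho z)|\le1,\qquad z\in\bT.
\end{equation}

{\em Upper bound on $\mu_n$.} Let $R\in\cP_{q+1}$ have no zero in $\ol\bD$, and set $S:=Q/R$. Then $\Theta:=z^q\ol R/R$ is the boundary function of a finite Blaschke product, and $u=\Theta\ol S/S$. For $f\in\cH_2$, it follows that $T_{1/\ol S}T_uf=\Theta f/S$. Thus $\|f\|\le\|S\|_\infty\|1/S\|_\infty\|T_uf\|$, and so
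\begin{equation}\label{MuR}
\ln\mu_n\le\osc\ln|Q/R|.
\end{equation}
Now let $h$ be smooth with $\cD h\ge n-\tau$, and extend it harmonically to $\bD$. The measure $d\nu:=(\cD h+\tau-n)\,d\phi/2\pi$ is nonnegative and has mass $q$. Comparing Fourier coefficients and using \eqref{DLog}, we find a constant $c_0$ such that
\[
U(z)-h(z)=c_0+\int\ln|1-ze^{-i\phi}|\,d\nu(\phi),\qquad z\in\bD.
\]
Divide $\bT$ into $q$ arcs of $\nu$-measure one, pick an angle $\phi_l$ in each arc, and set $R(z):=\prod_{l=1}^q(1-\varrho ze^{-i\phi_l})$. If $q=0$, then $\nu=0$ and we take $R=1$. For $z\in\bT$, the function $\phi\mapsto\ln|1-\varrho ze^{-i\phi}|$ has total variation $2\ln\frac{1+\varrho}{1-\varrho}\le2\ln(2N)$. Summing its oscillations over the arcs gives
\[
\big|U(\varrho z)-h(\varrho z)-c_0-\ln|R(z)|\big|\le2\ln(2N).
\]
By \eqref{Dilate} and the maximum principle, $\osc\ln|Q/R|\le\osc h+2+4\ln(2N)$. We insert this in \eqref{MuR} and take the infimum over $h$ to obtain $\ln\mu_n\le\Phi(n-\tau)+4\ln N+5$.

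{\em Lower bound on $\mu_n$.} By Lemma~\ref{LemToep}, the adjoint $T_{\ol u}$ of $T_u$ has a right inverse of norm $\mu_n$. Fix $z_0$ with $|z_0|=\varrho$. The operator $T_{1-z_0\ol z}$ has an inverse of norm at most $N$. Hence there is $g\in\cH_2$ with
\[
T_{1-z_0\ol z}\,T_{\ol u}\,g=-\Pi_+(\ol z\,\ol u),\qquad\|g\|\le\mu_nN.
\]
The function $f:=1+(z-z_0)g$ satisfies
\[
f(z_0)=1,\qquad\|f\|\le3\mu_nN,\qquad\Pi_+(\ol z\,\ol uf)=0.
\]
The last identity says that $z^{-q-1}Qf/\ol Q$ has only negative frequencies. This remains true after multiplication by $\ol Q$, so $Qf\in\cP_{q+1}$.

Let $(R_0/Q,\ldots,R_q/Q)$ be an orthonormal basis of the subspace $Q^{-1}\cP_{q+1}$ of $\cH_2$. The squared norm of the evaluation at $z_0$ on this subspace is $\sum_j|R_j(z_0)/Q(z_0)|^2$. The function $f$ bounds it from below, and the Cauchy kernel bounds it from above:
\begin{equation}\label{Christ}
\frac1{(3\mu_nN)^2}\le\frac{\sum_j|R_j(z_0)|^2}{|Q(z_0)|^2}\le\frac1{1-\varrho^2}\le N,\qquad|z_0|=\varrho.
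\end{equation}
On $\bT$, the sum $\sum_j|R_j(\varrho z)|^2$ is a positive trigonometric polynomial of degree at most $q$. By the Fej\'er--Riesz theorem, it equals $|R(z)|^2$ for some $R\in\cP_{q+1}$ with no zero in $\ol\bD$. According to \eqref{DLog}, the function $h:=\ln|Q/R|$ satisfies $\cD h\ge m-\tau-q=n-\tau$. With \eqref{Dilate} and \eqref{Christ}, we conclude that
\[
\Phi(n-\tau)\le\osc h\le2+\ln(3\mu_nN^{3/2})\le\ln\mu_n+4\ln N+5.\qedhere
\]
\end{proof}

\begin{rk}
The disc-algebra results of \cite{EF} require points on $\bT$. Theorem~\ref{ThmVar} supplies a formula for interior points, with different constants in the error term. Indeed, if $\mu_n^\cA$ is defined as $\mu_n$ but in the disc algebra with the uniform norm, then
\[
\mu_n/(4\sqrt N)\le\mu_n^\cA\le3\sqrt N\,\mu_n.
\]
For the right inequality, let $F$ vanish at the points and let $V\in\cP_n$ satisfy $\|F-V\|_\infty\le1$. Then $\|V\|\le1+\mu_n$, so $\|F\|_\infty\le1+\sqrt n(1+\mu_n)$. For the left one, let $F\in B\cH_2$ and $V\in\cP_n$ satisfy $\|F-V\|\le1$. The projection $W$ of $V$ onto $\cH_2\ominus B\cH_2$ is rational and has $\|W\|\le1$. The reproducing kernel of that space has diagonal $\tau\le2N$ on $\bT$, so $\|W\|_\infty\le\sqrt{2N}$. As $V-W$ vanishes at the points, $\|F\|\le2+\|V-W\|_\infty\le2+\sqrt{2N}\mu_n^\cA$.
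\end{rk}

\subsection{Shape of the transition}

Let $\Ai$ be the Airy function. For $s\in\bR$, let $A_s$ be the integral operator on $L_2(0,\infty)$ with kernel $\Ai(s+x+y)$, and set
\[
\lambda(s):=\|A_s\|^2.
\]
This is the largest eigenvalue of the Airy kernel on $(s,\infty)$. It lies in $(0,1)$, because the Tracy--Widom distribution function $\det(I-A_s^2)$ does \cite{TW}. The operator $A_s$ depends continuously on $s$ in Hilbert--Schmidt norm and tends to zero as $s\to+\infty$. After a translation, it is the compression to $L_2(s/2,\infty)$ of the unitary operator on $L_2(\bR)$ with kernel $\Ai(x+y)$. Hence $\lambda$ is continuous and nonincreasing, with $\lambda(-\infty)=1$ and $\lambda(+\infty)=0$. The natural scale of the transition is
\[
\omega:=\big(\tau''(\theta_0)/2\big)^{1/3}.
\]

\begin{thm}\label{ThmAiry}
Fix $r$ and consider a configuration of $m$ points for each $m$. Suppose that, for some $\Lambda_m\to\infty$ and $0<y_0<\ln(1/r)$, the functions $(\tau-m)/\Lambda_m$ converge uniformly on the strip $|\Im\theta|\le y_0$ to a function $g$. Suppose that $g$ has a unique minimizer on $\bR/2\pi\bZ$, at which $g''>0$. Then $\omega^3/\Lambda_m$ tends to half of this second derivative, and
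\begin{equation}\label{Profile}
\max_{0\le n\le m}\Big|\frac1{\mu_n^2}-1+\lambda\Big(\frac{\gamma-n}\omega\Big)\Big|\longrightarrow0\qquad\mbox{as }m\to\infty.
\end{equation}
\end{thm}

\begin{proof}
The derivatives converge uniformly on $|\Im\theta|\le y_0/2$, and $\theta_0$ converges modulo $2\pi$ to the minimizer of $g$. This gives the assertion about $\omega$. We rotate each configuration so that $\theta_0=0$ and multiply $B$ by a unimodular constant so that $\psi(0)=0$. Neither operation changes $\|\Gamma_n\|$. By uniqueness and nondegeneracy of the minimizer of $g$, there are constants $c,C>0$ such that, for large $m$,
\begin{equation}\label{Local}
\tau(\phi)-\gamma\ge c\,\omega^3\phi^2\quad(-\pi\le\phi\le\pi),\qquad
|\tau''(\theta)|+|\tau'''(\theta)|\le C\omega^3\quad(|\Im\theta|\le y_0/2).
\end{equation}
In the formula $b_j=\frac1{2\pi}\int_{-\pi}^\pi e^{i(\psi(\theta)-j\theta)}d\theta$, the integrand is periodic, so the contour can be moved to $\Im\theta=1/\omega$. With $\theta=(v+i)/\omega$ and $x_j:=(\gamma-j)/\omega$, we get
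\[
\omega\,b_j=\frac1{2\pi}\int_{-\pi\omega}^{\pi\omega}e^{ix_j(v+i)}E_m(v)\,dv,\qquad
E_m(v):=e^{i(\psi(\theta)-\gamma\theta)},\qquad j\in\bZ.
\]
By \eqref{Taylor} and \eqref{Local}, $|E_m(v)|\le e^{C-cv^2}$ on the interval of integration. Moreover, $\psi(\theta)-\gamma\theta=\omega^3\theta^3/3+O(\omega^3|\theta|^4)$, so $E_m(v)\to e^{i(v+i)^3/3}$ for each $v$. Recall that
\[
\Ai(x)=\frac1{2\pi}\int_\bR e^{ix(v+i)}e^{i(v+i)^3/3}\,dv,
\]
which also shows that $e^x\Ai(x)$ is bounded on $\bR$. Dominated convergence provides numbers $\eta_m\to0$ such that
\begin{equation}\label{Coef}
|\omega\,b_j-\Ai(x_j)|\le\eta_m\,e^{-x_j}\qquad\mbox{for all }j\in\bZ.
\end{equation}

Let $n=n(m)$ be integers with $(\gamma-n)/\omega\to s\in\bR$. The matrix $\Gamma_n$ has the same norm as the integral operator on $L_2(0,\infty)$ with kernel
\[
\omega\,b_{n-1-\lfloor\omega x\rfloor-\lfloor\omega y\rfloor}.
\]
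By \eqref{Coef}, this kernel converges pointwise to $\Ai(s+x+y)$ and is dominated by a constant multiple of $e^{-x-y}$. The convergence therefore holds in Hilbert--Schmidt norm, and $\|\Gamma_n\|^2\to\lambda(s)$.

In particular, the functions $s\mapsto\|\Gamma_{\lfloor\gamma-s\omega\rfloor}\|^2$ converge pointwise to $\lambda$. They are nonincreasing with values in $[0,1]$, and $\lambda$ is continuous with limits $1$ and $0$ at $\mp\infty$. The convergence is thus uniform on $\bR$, and Lemma~\ref{LemToep} gives \eqref{Profile}.
\end{proof}

\begin{rk}
If $\max_k|\zeta_k-r|\to0$, the theorem applies with $\Lambda_m=m$ and $g=p_r-1$. Then $\gamma\sim m(1-r)/(1+r)$ and $\omega\asymp m^{1/3}$. For fixed $r$, the order $m^{1/3}$ of the window in Theorem~\ref{ThmThr} therefore cannot be reduced.
\end{rk}

\section{Optimal Identification from Random Points}\label{SecRand}

From now on $\zeta_k=re^{i\theta_k}$, where $\theta_1,\ldots,\theta_m$ are independent and uniform on $[0,2\pi)$.

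\subsection{Evaluations on a fixed inner circle}

Let $\xi_1,\xi_2,\ldots$ be independent standard complex Gaussian variables, with $\bE|\xi_j|^2=1$. The limit laws involve the stationary process
\[
X(\theta):=2\Re\sum_{j\ge1}r^j\xi_je^{ij\theta}.
\]
We need the following facts, whose proof is in the appendix.

\begin{lem}\label{LemGauss}
Almost surely, $\max X\ge r|\xi_1|>0$, the maximum is attained at a unique point of $\bR/2\pi\bZ$, and $X''<0$ at that point.
\end{lem}

\begin{thm}\label{ThmRand}
Fix $0<r<1$ and let $m\to\infty$.
\begin{enumerate}[(a)]
\item For every $K>1$,
\[
\frac{m-n_K}{\sqrt m}\longrightarrow\max X\qquad\mbox{in distribution}.
\]
\item The convergence \eqref{Profile} holds in probability, and $m^{-1/6}\omega$ converges in distribution to an almost surely positive random variable.
\item If $n=n(m)\le m$ satisfies $(m-n)/\sqrt m\to t\in[0,\infty)$, then
\[
\frac{\ln\mu_n}{\sqrt m}\longrightarrow\Phi(X-t)\qquad\mbox{in distribution}.
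\]
The limit is positive exactly when $\max X>t$. For $t=0$, it is the oscillation of $\Re\sum_{j\ge1}r^j\xi_je^{ij\theta}/j$.
\end{enumerate}
In particular, for a deterministic sequence $n=n(m)\le m$, one has $\mu_n\to1$ in probability if and only if $(m-n)/\sqrt m\to\infty$.
\end{thm}

\begin{proof}
Expanding the Poisson kernels in \eqref{Tau} gives, for real $\theta$,
\[
X_m(\theta):=\frac{m-\tau(\theta)}{\sqrt m}=2\Re\sum_{j\ge1}r^j\xi_j^{(m)}e^{ij\theta},
\qquad\xi_j^{(m)}:=-\frac1{\sqrt m}\sum_{k=1}^me^{-ij\theta_k}.
\]
By the central limit theorem, the finite-dimensional distributions of $\xi^{(m)}$ converge to those of $\xi$. Since $\bE|\xi_j^{(m)}|\le1$, the tails of $\sum_jr^{j/2}|\xi_j^{(m)}|$ are uniformly small in mean. Hence $\xi^{(m)}\to\xi$ in distribution in the space $\ell_1$ with weights $r^{j/2}$.

The sequence $\xi^{(m)}$ determines the set of points, by Newton's identities. By Skorokhod's representation theorem, we may therefore assume that the convergence is almost sure. Then $X_m\to X$ uniformly on the strip $|\Im\theta|\le\frac12\ln(1/r)$, and we argue for a fixed outcome.

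We have $(m-\gamma)/\sqrt m=\max X_m\to\max X$, while $n_K-\gamma=O(m^{1/3})$ by Theorem~\ref{ThmThr}. This proves (a). By Lemma~\ref{LemGauss}, Theorem~\ref{ThmAiry} applies with $\Lambda_m=\sqrt m$ and $g=-X$, which proves (b). For (c), put $t_n:=(m-n)/\sqrt m$, so that $n-\tau=\sqrt m\,(X_m-t_n)$. Theorem~\ref{ThmVar} and Lemma~\ref{LemPhi}(a) yield
\begin{equation}\label{Unif}
\max_{0\le n\le m}\Big|\frac{\ln\mu_n}{\sqrt m}-\Phi(X-t_n)\Big|\le2\|X_m-X\|+\frac{4\ln(m/\delta)+5}{\sqrt m}\longrightarrow0.
\end{equation}
The claims in (c) now follow from Lemma~\ref{LemPhi}(b)--(c).

Finally, if $t_n\to\infty$, then (a) gives $\bP(\mu_n\le K)\to1$ for every $K>1$. Otherwise $t_n\to t<\infty$ along a subsequence. The limit in (c) is then positive with probability at least $\bP(r|\xi_1|>t)=e^{-t^2/r^2}$, so $\mu_n$ is not even bounded in probability.
\end{proof}

For the accuracies $\eps_n=M\rho^{-n}$, it is noted in \cite{EF} that equispaced points favor $n=m$, with an error $(1+o(1))\eps_m$, whereas other points typically call for a tradeoff between $\mu_n$ and $\eps_n$. We can now evaluate this tradeoff for random points.

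\begin{cor}
Fix $0<r<1$, $\rho>1$, and $M>0$, and let $\eps_n=M\rho^{-n}$. As $m\to\infty$,
\[
\frac1{\sqrt m}\ln\Big(\min_{0\le n\le m}\frac{\mu_n\eps_n}{\eps_m}\Big)\longrightarrow Z:=\min_{t\ge0}\big(\Phi(X-t)+t\ln\rho\big)\qquad\mbox{in distribution},
\]
and $0<Z<\Phi(X)$ almost surely.
\end{cor}

In words, even the best of the bounds $\mu_n\eps_n$ exceeds its equispaced counterpart by a factor exponential in $\sqrt m$, and the choice $n=m$ loses another such factor.

\begin{proof}
The convergence follows from \eqref{Unif}, because the function minimized in $Z$ is continuous and tends to infinity with $t$. This function is positive at every $t\ge0$, so $Z>0$.

The function $Y:=\cD^{-1}X$ is real-analytic and nonconstant, so it has finitely many minimizers $\phi_1,\ldots,\phi_d$. For $0<a<1$, let $h_a(\theta):=\frac1d\sum_l\ln|1-ae^{i(\theta-\phi_l)}|$. By \eqref{DLog}, $\cD(Y-th_a)\ge X-t$. Hence $\Phi(X-t)\le\osc(Y-th_a)$, with equality at $t=0$. The right derivative of this upper bound at $t=0$ is
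\[
\max_{\operatorname{argmin}Y}h_a-\min_{\operatorname{argmax}Y}h_a.
\]
As $a\to1$, the first term tends to $-\infty$ and the second stays bounded. The derivative is eventually less than $-\ln\rho$, which gives $Z<\Phi(X)$.
\end{proof}

\subsection{Evaluations on circles approaching the torus}

We finally ask how close to the torus the circle can be before a positive fraction of the model dimension is lost. Let $I_0$ and $I_1$ be the modified Bessel functions. For $0<\kappa<\infty$, define
\begin{equation}\label{Beta}
\beta(\kappa):=e^{-a}I_0(a),\qquad\mbox{where $a>0$ solves}\quad ae^{-a}I_1(a)=1/\kappa.
\end{equation}
The proof below shows that $\beta$ is well defined and increases from $\beta(0):=0$ to $\beta(\infty):=1$.

\begin{thm}\label{ThmBessel}
Let $r=r(m)\in(0,1)$ satisfy $m(1-r)\to\infty$ and $m(1-r)/\ln m\to\kappa\in[0,\infty]$. Then, for every $K>1$,
\[
\frac{n_K}m\longrightarrow\beta(\kappa)\qquad\mbox{in probability}.
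\]
\end{thm}

\begin{proof}
Since $m\delta\to\infty$ and $\gamma\le m$, the window in Theorem~\ref{ThmThr} satisfies $\sigma=o(m)$. It is therefore enough to prove that $\gamma/m\to\beta(\kappa)$ in probability. For $a\in\bR$, let
\[
\Psi(a):=\frac1{2\pi}\int_\bR\big(1-e^{-2a/(1+x^2)}\big)\,dx.
\]
The substitution $x=\tan v$ gives $\Psi'(a)=e^{-a}I_0(a)$. From $I_0'=I_1$ and $(aI_1)'=aI_0$, we then get $\Psi(a)=ae^{-a}(I_0(a)+I_1(a))$, so that
\[
J(a):=\Psi(a)-a\Psi'(a)=ae^{-a}I_1(a).
\]
The function $\Psi$ is strictly concave, and $I_0(a)\sim I_1(a)\sim e^a/\sqrt{2\pi a}$ as $a\to\infty$. Thus, on $[0,\infty)$, $\Psi'$ decreases from $1$ to $0$ and $J$ increases from $0$ to $\infty$. This justifies \eqref{Beta}.

Assume first that $0<\kappa<\infty$, and let $a_*$ solve $\kappa J(a_*)=1$. We have $\tau(\theta)=\sum_kp_r(\theta-\theta_k)$. The functions $\delta p_r(\delta x)$ converge to $2/(1+x^2)$ and are bounded by $C/(1+x^2)$ for $|x|\le\pi/\delta$. Hence, for every $a\in\bR$,
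\begin{equation}\label{Laplace}
\frac1{2\pi\delta}\int_I\big(1-e^{-a\delta p_r(\phi)}\big)\,d\phi\longrightarrow\Psi(a),
\end{equation}
both for $I=[-\pi,\pi]$ and for $I=[-\delta\ln m,\delta\ln m]$.

{\em Lower bound on $\gamma$.} Let $a>a_*$. Markov's inequality and \eqref{Laplace} give, for each $\theta$,
\[
\bP\big(\tau(\theta)\le m\Psi'(a)\big)\le e^{a\delta m\Psi'(a)}\,\bE e^{-a\delta\tau(\theta)}\le m^{-\kappa J(a)+o(1)}=o(1/m).
\]
We take a union bound over $m$ equispaced angles. Their spacing is $o(\delta)$, so \eqref{Harnack} shows that $\gamma\ge(1-o(1))m\Psi'(a)$ with probability tending to one.

{\em Upper bound on $\gamma$.} Let $0<a<a_*$, and choose $m^{1-o(1)}$ disjoint arcs of length $2\delta\ln m$. Write the value of $\tau$ at the center of the $l$th arc as $Z_l+Z_l'$, where $Z_l$ collects the angles $\theta_k$ lying in that arc. Since $m\delta\asymp\ln m$, Chernoff's inequality and a union bound show that, with probability tending to one, every arc of length $\delta$ contains $O(m\delta)$ of the angles. As $p_r(\phi)\le C\delta/\phi^2$ for $|\phi|\le\pi$, we then have $\max_lZ_l'=O(m/\ln m)$.

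To treat the $Z_l$, we temporarily replace the number of points by a Poisson variable of mean $m$. The $Z_l$ become independent and identically distributed, and \eqref{Laplace} says that
\[
\frac1{m\delta}\ln\bE e^{-a'\delta Z_l}\longrightarrow-\Psi(a')\qquad\mbox{for all }a'\in\bR.
\]
This limit is finite and differentiable everywhere. By the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ}, $Z_l/m$ therefore obeys a large deviation principle with speed $m\delta$ and rate function $x\mapsto\sup_{a'}(\Psi(a')-a'x)$. The rate at $x=\Psi'(a')$ is $J(a')$, so
\[
\bP\big(Z_l<m\Psi'(a)\big)\ge m^{-\kappa J(a)-o(1)}.
\]
Since $\kappa J(a)<1$, the event $\{\min_lZ_l\ge m\Psi'(a)\}$ has probability tending to zero. This event persists when points are added, and the Poisson variable is at least $m$ with probability tending to $1/2$. Its probability thus also tends to zero for exactly $m$ points. We conclude that $\gamma\le m\Psi'(a)+o(m)$ with probability tending to one.

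Letting $a\to a_*$ in both bounds settles the case $0<\kappa<\infty$. For fixed angles, $\gamma$ is the minimum over $|z|=r$ of the harmonic function $\sum_k(1-|z|^2)/|e^{i\theta_k}-z|^2$, so it is nonincreasing in $r$. As $0\le\gamma\le m$, the cases $\kappa=0$ and $\kappa=\infty$ follow by comparison.
\end{proof}

\section{Conclusion}\label{SecConc}

Up to the window of Theorem~\ref{ThmThr}, the dimension of the polynomial model that a set of interior points supports is its minimal group delay. On a fixed inner circle, equispaced points support dimension $m$, uniform random points fall short by a random multiple of $\sqrt m$, and points with a nonuniform limit distribution fall short by a fixed fraction of $m$. Three questions are not answered here.

{\em Inaccurate observations.} As in \cite{EF}, the data are exact. Values on a circle of radius $r$ damp the $j$th Taylor coefficient by $r^j$, so a small indicator means robustness to the model error $\eps$ and not to measurement noise. A joint analysis of the two errors remains to be done.

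{\em Polynomial factors.} Theorem~\ref{ThmVar} leaves a polynomial factor undetermined. For random points, it would be interesting to find this factor and to connect the scales $m^{1/6}$ and $m^{1/2}$ by a single asymptotic formula.

{\em Degenerate minima.} Theorem~\ref{ThmAiry} assumes a unique nondegenerate minimum. Flatter minima may lead to the higher-order Airy kernels of \cite{BBW}.

\section*{Appendix: Proofs of Auxiliary Results}

\begin{proof}[Proof of Lemma~\ref{LemPhi}]
The function $h=\cD^{-1}(g-\widehat g(0))$ is admissible in \eqref{Phi}, so $\Phi(g)$ is finite. Admissible functions can be scaled and added, so $\Phi$ is positively homogeneous and subadditive, hence convex.

If $g$ has mean zero, the inequality $\cD h\ge g$ forces equality, since $\cD h$ also has mean zero. Therefore
\[
\Phi(g)=\osc\cD^{-1}g\le\sum_{j\ne0}\frac{|\widehat g(j)|}{|j|}\le\frac\pi{\sqrt3}\|g\|\le2\|g\|.
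\]
Together with subadditivity, this proves (a) and the first part of (c).

If $g\le0$, then $h=0$ is admissible and $\Phi(g)=0$. Otherwise there is a smooth $\chi\ge0$ with $\int g\chi>0$. As $\cD\chi$ has mean zero, every admissible $h$ satisfies
\[
0<\int g\chi\le\int(\cD h)\chi=\int h\,\cD\chi\le\osc h\int|\cD\chi|.
\]
Thus $\Phi(g)>0$, which proves (b).

Finally, let $g$ have mean zero. The function $t\mapsto\Phi(g-t)$ is convex and nonincreasing, so only its lower semicontinuity at $t=0$ needs proof. Let $h_t$ have mean zero and be admissible for $g-t$. The function $\cD h_t-g+t$ is nonnegative with mean $t$, so its Fourier coefficients have modulus at most $t$. It follows that $\|h_t-\cD^{-1}g\|\le t$. The oscillation is lower semicontinuous under $L_2$-convergence, hence $\liminf_{t\to0}\osc h_t\ge\osc\cD^{-1}g=\Phi(g)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{LemGauss}]
The nonnegative function $\max X-X$ has mean $\max X$ and first Fourier coefficient $-r\xi_1$, so $\max X\ge r|\xi_1|$.

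We now condition on $\xi_2,\xi_3,\ldots$ and write $X(\theta)=2r\Re(\xi_1e^{i\theta})+W(\theta)$. The map $\xi_1\mapsto\max X$ is convex on $\bC\simeq\bR^2$, hence differentiable almost everywhere. Distinct maximizers give distinct subgradients, so the maximizer is unique for almost every $\xi_1$. If $X'(\theta)=X''(\theta)=0$ for some $\theta$, then $2r\xi_1=e^{-i\theta}(W''(\theta)+iW'(\theta))$. This confines $\xi_1$ to a smooth curve, which has planar measure zero.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BBW} D. Betea, J. Bouttier, and H. Walsh. Multicritical Schur measures and higher-order analogues of the Tracy--Widom distribution. Math. Phys. Anal. Geom. 27 (2024).

\bibitem{BCDDPW} P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova, and P. Wojtaszczyk. Data assimilation in reduced modeling. SIAM/ASA J. Uncertain. Quantif. 5 (2017), 1--29.

\bibitem{BCMN} P. Binev, A. Cohen, O. Mula, and J. Nichols. Greedy algorithms for optimal measurements selection in state estimation using reduced models. SIAM/ASA J. Uncertain. Quantif. 6 (2018), 1101--1126.

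\bibitem{BFZ} A. Borichev, K. Fouchet, and R. Zarouf. On the Fourier coefficients of powers of a Blaschke factor and strongly annular functions. Constr. Approx. 60 (2024).

\bibitem{BOO} A. Borodin, A. Okounkov, and G. Olshanski. Asymptotics of Plancherel measures for symmetric groups. J. Amer. Math. Soc. 13 (2000), 481--515.

\bibitem{CDL} A. Cohen, M. Davenport, and D. Leviatan. On the stability and accuracy of least squares approximations. Found. Comput. Math. 13 (2013), 819--834.

\bibitem{DM} P. Deheuvels and D. Mason. Functional laws of the iterated logarithm for the increments of empirical and quantile processes. Ann. Probab. 20 (1992), 1248--1287.

\bibitem{DZ} A. Dembo and O. Zeitouni. {\em Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.

\bibitem{ER} P. Erd\H{o}s and A. R\'enyi. On a new law of large numbers. J. Analyse Math. 23 (1970), 103--111.

\bibitem{EF} M. Ettehad and S. Foucart. Approximability models and optimal system identification. arXiv:1811.08870.

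\bibitem{HJN} A. Helmicki, C. Jacobson, and C. Nett. Control oriented system identification: a worst-case/deterministic approach in $H_\infty$. IEEE Trans. Automat. Control 36 (1991), 1163--1176.

\bibitem{MP} N. Makarov and A. Poltoratski. Beurling--Malliavin theory for Toeplitz kernels. Invent. Math. 180 (2010), 443--480.

\bibitem{Nik} N. Nikolski. {\em Operators, Functions, and Systems: An Easy Reading}. American Mathematical Society, 2002.

\bibitem{NHG} B. Ninness, H. Hjalmarsson, and F. Gustafsson. The fundamental role of general orthonormal bases in system identification. IEEE Trans. Automat. Control 44 (1999), 1384--1406.

\bibitem{ST} E. Saff and V. Totik. {\em Logarithmic Potentials with External Fields}. Springer, 1997.

\bibitem{SU} M. Sonnleitner and M. Ullrich. On the power of iid information for linear approximation. arXiv:2310.12740.

\bibitem{TW} C. Tracy and H. Widom. Level-spacing distributions and the Airy kernel. Comm. Math. Phys. 159 (1994), 151--174.

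\bibitem{TuW} G. Tucci and P. Whiting. Asymptotic behavior of the maximum and minimum singular value of random Vandermonde matrices. arXiv:1202.3184.

\end{thebibliography}

\end{document}
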